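# Sharp Termination Conditions and Near-Optimal Grids for Adaptive Stationary Gas Transport Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive model and discretization control of Mehrmann, Schmidt, and Stolwijk for gas networks with $N$ pipes is analyzed. Their finite termination theorem requires discretization errors that are negligible against the model errors and a safeguard parameter of order $N$. Its proof also neglects that the solution changes when the problem is solved again. We drop the first requirement, allow arbitrary changes of the solution, and show that a safeguard of order $\log N+b$ suffices, where $b$ counts the pipes whose estimators vary irregularly. Only a degenerate case is excluded, in which the algorithm can indeed fail to stop. We bound the number of iterations and show that both $\log N$ and $b$ are necessary. We then give a second adaptation rule that always terminates and needs no safeguard. Its grids are asymptotically within a factor $1+O(\delta)$ of the smallest grid that is adequate for the solutions encountered, for any prescribed small $\delta>0$, and its worst-case number of iterations has optimal order.

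## 1. Introduction

This paper is concerned with adaptive error control in the cost minimization of stationary gas networks. Mehrmann, Schmidt, and Stolwijk [12] solve a sequence of nonlinear programs (NLPs) in which each of the $N$ pipes has its own model and its own grid. Model and discretization error estimators $\eta_{m,a}$ and $\eta_{d,a}$ determine the pipes $a$ on which accuracy is increased. After $\mu$ such steps, some pipes are moved back to simpler models or coarser grids. Theorem 1 of [12] asserts finite termination if $\eta_{d,a}\ll\eta_{m,a}$ on every pipe and if the marking parameters satisfy

$$
\tfrac12\Theta_d\,\mu>\Phi_d+C_1,\qquad \Theta_m\,\mu>\tau\Phi_mN+C_2 \tag{1}
$$

with constants $C_1,C_2>0$. Dänschel, Mehrmann, Roland, and Schmidt [5] carried the method and the structure of the proof over to district heating networks.

This result has several limitations. The relation $\eta_{d,a}\ll\eta_{m,a}$ is lost once a pipe reaches the most accurate model, where $\eta_{m,a}=0$. The second inequality in (1) almost forbids coarsening on large networks. The proof assumes that solving the next NLP does not affect the estimators, although the NLPs are nonconvex and a solver may jump between solutions. Finally, the theorem bounds neither the number nor the size of the NLPs.

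Here, we address these points in two steps. Theorem 1 treats the algorithm of [12] with no relation between the two estimators and with arbitrary changes of the solution. It requires a safeguard $\mu$ of order $\log N+b$, where $b$ is the number of pipes that are not steady in the sense of Definition 2, and it bounds the number of NLPs. In the setting of the proof in [12], the conditions (1) are relaxed to

$$
\Big(1-\frac{\Theta_d}{2}\Big)^{\mu}(1+\Phi_d)<1,\qquad
\mu>\min\Big\{\tau\Phi_mN,\ \frac{2\tau}{\Theta_m}\Big(1+\ln^+\frac{\Theta_mN}{\tau}\Big)\Big\},
$$

where $\ln^+x=\max\{0,\ln x\}$. We have to exclude runs in which the model estimators of all pipes approach the tolerance simultaneously. The proof in [12] excludes them tacitly, and we show that the statement given there is false without this exclusion.

Theorem 2 treats a new adaptation rule that refines and coarsens without a safeguard and has no exceptional case. For a tolerance $\varepsilon$, it solves $O(N\log(1/\varepsilon))$ NLPs of nearly minimal size, and no method with such a size guarantee can improve this order. If all pipes are steady, the number of NLPs is bounded independently of $N$ and $\varepsilon$.

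The marking in [12] goes back to Dörfler [8]. Its contraction and optimality properties are well understood for finite elements; see, e.g., [2, 3, 6]. That theory relies on a stable dependence of the discrete solution on the mesh, which is not available here. Cost-aware greedy refinement for gas simulation is studied experimentally in [7], and meshes adapted to an average over operating conditions appear in [9]. Our second rule combines Neyman's square-root allocation [13], its extension to several constraints by Bethel [1] and Chromy [4], and a line search of Frank–Wolfe type [10]. These tools are classical. Our contribution is their use with an uncontrolled NLP solver, together with the resulting bounds.

The problem is recalled in Sect. 2 and the estimators in Sect. 3. The algorithm of [12] is analyzed in Sect. 4 and the new rule in Sect. 5. Sect. 6 shows on gas networks that the results are sharp, and Sect. 7 concludes.

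## 2. Network Problem, Model Hierarchy, and Discretizations

We use the setting of [12] and state the well-posedness assumption that is implicit there.

### 2.1. The Network

The network is a directed graph whose arcs are pipes and compressors. The set of pipes is $A_{\rm pi}$, and $N=|A_{\rm pi}|$. The variables are bounded node pressures $p_u$ and bounded arc flows $q_a$. The flows satisfy mass balance with prescribed supplies and demands. A compressor $a=(u,v)$ produces a bounded pressure increase $p_v-p_u\ge0$ at cost $\omega_a(p_v-p_u)$, where $\omega_a\ge0$.

### 2.2. Pipes

On a pipe of length $L_a$ with flow $q$, the model of level $l\in\{1,2,3\}$ is $p'=f_l(p)$ with

$$
f_3(p)=-\frac{\alpha}{p},\qquad f_2(p)=f_3(p)-\beta p,\qquad f_1(p)=\frac{f_2(p)}{1-\gamma/p^2}. \tag{2}
$$

Here, $\alpha$ is a positive multiple of $\lambda(q)|q|q$ with the friction factor $\lambda$, $\beta$ is a positive multiple of the slope, and $\gamma$ is a positive multiple of $q^2$. Level 1 is the reference model. The implicit Euler method with stepsize $H$ reads

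$$
p_k=p_{k-1}+Hf_l(p_k). \tag{3}
$$

We call $z_a=(p(0),q_a)$ the *pipe data*. For given data, $u^l(x)$ is the exact solution and $p^l(x;H)$ is the solution of (3) at the gridpoint $x$.

Fix a positive multiple $n_0$ of 4; the choice $n_0=4$ is allowed. A number $n_a$ of grid intervals is *admissible* if it is a multiple of 4 and $n_a\ge n_0$. Its stepsize is $h=L_a/n_a$.

### 2.3. The Optimization Problem

Given levels $\ell_a$ and admissible grids $n_a$, the NLP minimizes the compression cost subject to the network constraints and to (3) with $l=\ell_a$ and $H=L_a/n_a$ on every pipe. Its *size* is $|n|=\sum_an_a$.

**Assumption 1.** For every pipe there are a set $Z_a$ of pipe data and a compact interval $I_a\subset(0,\infty)$ with the following properties.

1. The solver returns a feasible point of every NLP, with $z_a\in Z_a$ and with all pressures of pipe $a$ in $I_a$.
2. The functions $f_l,f_l',f_l''$ are bounded on $I_a$, uniformly in $z_a\in Z_a$, and $8L_a|f_l'|\le n_0$ on $I_a$.
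3. For all $z_a\in Z_a$, all levels, and all admissible grids, $u^l$ and the solutions of (3) with $H=h,2h,4h$ exist in $I_a$.

Thus the flow stays away from the speed of sound and all estimators are defined. Assumption 1 is in force throughout. We call the returned point the *NLP solution*. It may be any local optimum; neither its optimality nor any relation to earlier solutions is used.

## 3. Error Estimators

Let $\|\cdot\|$ be the maximum norm on the grid of stepsize $4h$. The estimators of [12] are

$$
\eta_{d,a}=\|p^1(\cdot;2h)-p^1(\cdot;4h)\|,\qquad
\eta_{m,a}(l)=\|p^1(\cdot;2h)-p^l(\cdot;h)\|\quad(l=2,3), \tag{4}
$$

and $\eta_{m,a}(1)=0$. They depend on $(z_a,n_a)$, which we display when needed. We write $\eta_{m,a}=\eta_{m,a}(\ell_a)$. The sums over all pipes are $\eta_d$ and $\eta_m$, and $\eta_d(X)$ is the sum over $X\subseteq A_{\rm pi}$.

**Definition 1 ($\varepsilon$-feasibility, [12]).** An NLP solution is *$\varepsilon$-feasible* if $\eta_d+\eta_m\le N\varepsilon$.

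The next lemma replaces the first-order approximations of [12] by inequalities. The expansion (5) is classical [11, Sect. II.8]. We include the proof because we need uniformity in the data.

**Lemma 1.** *Let $E^l$ solve $E'=f_l'(u^l)E+\frac12(f_l'f_l)(u^l)$ with $E(0)=0$, and set $c_a(z_a)=2L_a\max_{[0,L_a]}|E^1|$. Then*

$$
p^l(x;H)=u^l(x)+HE^l(x)+O(H^2) \tag{5}
$$

*uniformly in $x$ and $z_a\in Z_a$. There is a constant $K>0$, depending only on the bounds for $L_a,f_l,f_l',f_l''$, such that*

$$
|n_a\eta_{d,a}-c_a(z_a)|\le K/n_a,\qquad n_a\eta_{d,a}\le K, \tag{6}
$$

$$
\|u^1-p^{\ell_a}(\cdot;h)\|\le\eta_{d,a}+\eta_{m,a}+K/n_a^2. \tag{7}
$$

*Moreover, $c_a(z_a)>0$ if $f_1(p(0))\ne0$.*

*Proof.* Drop the index $l$ and put $u_k=u(kH)$ and $e_k=p_k-u_k$. Taylor expansion about $kH$ gives

$$
e_k=e_{k-1}+H\big(f(p_k)-f(u_k)\big)+\tfrac12H^2(f'f)(u_k)+O(H^3).
$$

Since $H|f'|\le\frac12$, we have $0<(1-Hf')^{-1}\le e^{2H|f'|}$. Hence a recursion $(1-Hf'(\xi_k))r_k=r_{k-1}+O(H^{j+1})$ with $r_0=0$ and $\xi_k\in I_a$ implies $r_k=O(H^j)$.

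By the mean value theorem, this yields $e_k=O(H)$, and so $f(p_k)-f(u_k)=f'(u_k)e_k+O(H^2)$. The values $E_k=E(kH)$ satisfy

$$
E_k=E_{k-1}+Hf'(u_k)E_k+\tfrac12H(f'f)(u_k)+O(H^2).
$$

Therefore $r_k=e_k-HE_k$ satisfies the recursion with $j=2$, which proves (5).

By (5) and the Lipschitz continuity of $E^1$, both $\eta_{d,a}$ and $\|u^1-p^1(\cdot;2h)\|$ equal $2h\max|E^1|+O(h^2)$. This gives (6) and, by the triangle inequality, (7) for $\ell_a\ge2$. For $\ell_a=1$, the left-hand side of (7) is $\eta_{d,a}/2+O(h^2)$.

If $E^1\equiv0$, then $f_1'f_1$ vanishes on the range of $u^1$. If also $f_1(p(0))\neq0$, this range is a proper interval on which $f_1$ is a nonzero constant. This is impossible for an odd rational function. ∎

## 4. The Marking Algorithm

In this section we recall the algorithm of [12] and prove the improved termination theorem.

### 4.1. Adaptation Rules and Marking Strategies

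Define the increments $\Delta_{a,l}=\eta_{m,a}(l+1)-\eta_{m,a}(l)$ for $l=1,2$, and $\Delta_{a,3}=0$. *Switching up* moves a pipe to the level $\ell_a^{\rm new}=\ell_a-1$ if $\ell_a\geq 2$ and $\Delta_{a,\ell_a-1}>\varepsilon$, and to $\ell_a^{\rm new}=1$ otherwise. Its gain is $g_a=\eta_{m,a}(\ell_a)-\eta_{m,a}(\ell_a^{\rm new})$. *Switching down* moves a pipe to the level $\min\{\ell_a+1,3\}$. The candidates for the two operations are

$$
A^>=\{a:g_a>\varepsilon\}=\{a:\eta_{m,a}>\varepsilon\},\qquad A^<=\{a:\Delta_{a,\ell_a}\le\tau\varepsilon\}.
$$

The two descriptions of $A^>$ agree because either $\eta_{m,a}\ge g_a>\varepsilon$ or $g_a=\eta_{m,a}$. *Refining* doubles $n_a$. *Coarsening* halves $n_a$ and is allowed only if the result is admissible.

Let $\Theta_d,\Theta_m\in(0,1]$, $\Phi_d,\Phi_m\in[0,1]$, and $\tau\ge1$. The marked sets $\mathcal R\subseteq A_{\rm pi}$ and $\mathcal U\subseteq A^>$ are minimal with

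$$
\eta_d(\mathcal R)\ge\Theta_d\eta_d,\qquad\sum_{a\in\mathcal U}g_a\ge\Theta_m\sum_{a\in A^>}g_a. \tag{8}
$$

The set $\mathcal C$ of pipes to be coarsened and the set $\mathcal D\subseteq A^<$ are maximal with

$$
\eta_d(\mathcal C)\le\Phi_d\eta_d,\qquad\sum_{a\in\mathcal D}\Delta_{a,\ell_a}\le\Phi_m\sum_{a\in A^<}\Delta_{a,\ell_a}. \tag{9}
$$

Thus we read [12] as switching only pipes from the respective candidate sets. Minimality and maximality are used only in Sect. 6.

### 4.2. The Algorithm

> **Algorithm 1 (Adaptive model and discretization control, [12]).**
> Choose levels and admissible grids, and solve the NLP. For $k=1,2,\dots$:
>
> 1. Perform $\mu^k$ *inner steps*. Each one switches up $\mathcal U$, refines $\mathcal R$, and solves the NLP.
> 2. Perform a *coarsening phase*: switch down $\mathcal D$ and coarsen $\mathcal C$.
>
> Stop as soon as an NLP solution is $\varepsilon$-feasible.

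A *state* consists of the current levels and grids and the pipe data of the latest NLP solution. A new state arises after every NLP and after every coarsening phase. Estimators always refer to the current state.

**Definition 2 (Steady pipes).** Let $\kappa\ge1$. A pipe $a$ is *$\kappa$-steady* in a run if the following conditions hold.

- (S1) There is $w_a\ge0$ with $w_a\le n_a\eta_{d,a}\le\kappa w_a$ in all states.
- (S2) For each $l\in\{2,3\}$, the inequality $\eta_{m,a}(l)>\varepsilon$ holds in all states or in none.
- (S3) For each $l\in\{1,2\}$, either $\Delta_{a,l}>\tau\varepsilon$ in all states or $\Delta_{a,l}\le\kappa\tau\varepsilon$ in all states.

By (6), condition (S1) holds with $\kappa=(c^++K/n_0)/(c^--K/n_0)$ whenever $c_a(z_a)$ stays in an interval $[c^-,c^+]$ with $c^->K/n_0$. Conditions (S2) and (S3) can fail only if a model estimator or an increment crosses its switching threshold. We do not require that any pipe is steady.

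**Definition 3 (Margin).** Let $s>0$. A state is *$s$-resolved* if $A^>=\emptyset$ and $\eta_d\le s$. A run has *margin* $s$ if $\eta_m\le N\varepsilon-s$ for each of its NLP solutions with $A^>=\emptyset$.

Note that $A^>=\emptyset$ already implies $\eta_m\le N\varepsilon$. A single pipe on level 1 provides the margin $s=\varepsilon$. A run lacks a margin only if the model estimators of all pipes come arbitrarily close to $\varepsilon$ at the same time.

Now fix a run and $s>0$. Split $A_{\rm pi}$ into a set $S$ of $\kappa$-steady pipes and a set $B$ of $b$ arbitrary pipes. Put

$$
(\theta_d,\phi)=\begin{cases}(\Theta_d/\kappa,\ \min\{1,\kappa\Phi_d\}),&b=0,\\ (\Theta_d/(2\kappa),\ 1),&b\ge1,\end{cases}
\qquad \rho=-\ln\Big(1-\frac{\theta_d}2\Big),
$$

$$
\theta_m=\frac{\Theta_m}{2\kappa\tau},\qquad\psi(x)=\int_0^x\frac{dt}{\max\{1,\theta_mt\}},
$$

and define the thresholds

$$
\mu_d=\frac{\ln(1+\phi)}{\rho},\qquad
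\mu_m=\psi(2N)\le\frac{1+\ln^+(2\theta_mN)}{\theta_m},\qquad
\mu_*=\max\{\mu_d,\mu_m\}+3b. \tag{10}
$$

The total error can increase when the NLP is solved again, so it cannot serve as a measure of progress. We use three quantities that depend on the levels and grids only.

The first one counts irregular events. Let $\sigma=\Theta_ds/(2\kappa)$ and $\bar n=2bK/(\Theta_d\sigma)$. For $a\in S$ and $l\in\{1,2\}$, call $(a,l)$ *locked* if $\Delta_{a,l}>\tau\varepsilon$ in all states. Set

$$
P=\sum_{a\in B}\Big(\ell_a-1+\big\lceil\log_2^+(\bar n/n_a)\big\rceil\Big)+\#\{(a,l)\text{ locked}:l<\ell_a\}.
$$

The integer $P\ge0$ does not increase in an inner step. A coarsening phase increases it by at most $2b$, because a pipe is never switched down from level $l$ if $(a,l)$ is locked.

Call an inner step *regular* if it leaves $P$ unchanged. In a regular step, $\mathcal U\subseteq S$, no locked pair $(a,l)$ with $a\in\mathcal U$ satisfies $\ell_a^{\rm new}\le l<\ell_a$, and every $a\in\mathcal R\cap B$ has $n_a\ge\bar n$. The next two lemmas treat the grids and the levels of the steady pipes.

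**Lemma 2.** *The quantity $\Psi=\sum_{a\in S}w_a/n_a$ does not increase in an inner step, and a coarsening phase multiplies it by at most $1+\phi$. A regular step that starts with $\Psi>\sigma$ multiplies it by at most $e^{-\rho}$. A regular step that starts with $\Psi\le\sigma$ starts with $\eta_d\le s$.*

*Proof.* Inner steps do not decrease any $n_a$. By (S1), $\Psi\le\eta_d(S)\le\kappa\Psi$. Coarsening adds at most $\min\{\Psi,\eta_d(\mathcal C)\}$ to $\Psi$, and for $b=0$ we have $\eta_d(\mathcal C)\le\kappa\Phi_d\Psi$ by (9).

Consider a regular step. If $b=0$, then $\eta_d(\mathcal R\cap B)=0$. Otherwise, (6) gives $\eta_d(\mathcal R\cap B)\le bK/\bar n=\Theta_d\sigma/2$. If $\Psi>\sigma$, then (8) implies $\eta_d(\mathcal R\cap S)\ge\kappa\theta_d\Psi$ in both cases. Hence $\Psi$ decreases by

$$
\frac12\sum_{a\in\mathcal R\cap S}\frac{w_a}{n_a}\ge\frac{\eta_d(\mathcal R\cap S)}{2\kappa}\ge\frac{\theta_d}2\Psi.
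$$

If $\Psi\le\sigma$, then $\Theta_d\eta_d\le\eta_d(\mathcal R)\le\kappa\sigma+\Theta_d\sigma/2\le\Theta_ds$. ∎

**Lemma 3.** *The quantity $M=\sum_{a\in S\cap A^>}(\ell_a-1)\le2N$ does not increase in an inner step. A regular step that starts with $M>0$ decreases $\psi(M)$ by at least $1$. A regular step that starts with $M=0$ starts with $A^>=\emptyset$.*

*Proof.* By (S2), the membership of a steady pipe in $A^>$ depends only on its level. Since $\mathcal U\subseteq A^>$, an inner step therefore decreases $M$ by at least

$$
j=\sum_{a\in\mathcal U\cap S}(\ell_a-\ell_a^{\rm new}).
$$

In a regular step, the total gain is a sum of $j$ increments of steady pipes, none of which belongs to a locked pair. By (S3) and (8),

$$
j\kappa\tau\varepsilon\ge\sum_{a\in\mathcal U}g_a\ge\Theta_m\varepsilon|A^>|\ge\Theta_m\varepsilon M/2.
$$

If $M>0$, the integer $j$ is thus at least $\max\{1,\theta_mM\}$. The integrand of $\psi$ is nonincreasing, so $\psi(M)-\psi(M-j)\ge1$. If $M=0$, then $j=0$, and the same chain gives $A^>=\emptyset$. ∎

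We can now state the main result for Algorithm 1. Let

$$
Q_s=2N+\mu_m+\frac1\rho\ln^+\frac{NK}{n_0\sigma}+b\Big\lceil\log_2^+\frac{\bar n}{n_0}\Big\rceil, \tag{11}
$$

where the last term is zero for $b=0$.

**Theorem 1 (Finite termination).** *Consider a run of Algorithm 1 in which all but at most $b$ pipes are $\kappa$-steady, and let $\mu^k\ge\mu>\mu_*$ for all $k$. For every $s>0$, one of the first*

$$
T_s=2+\frac{\mu}{\mu-\mu_*}(Q_s+1)
$$

*NLP solutions satisfies $\eta_d+\eta_m\le N\varepsilon+s$. If the run has margin $s$, then it terminates with an $\varepsilon$-feasible solution after at most $T_s$ NLPs.*

*Proof.* An $s$-resolved NLP solution satisfies $\eta_d+\eta_m\le N\varepsilon+s$, and it is $\varepsilon$-feasible if the run has margin $s$. Suppose that the run performs at least $T\ge1$ inner steps and that none of the first $T$ produces an $s$-resolved solution. It suffices to show $T\le T_s-2$.

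Define

$$
W=\max\big\{\rho^{-1}\ln^+(\Psi/\sigma),\ \psi(M)\big\},\qquad Q=W+P.
$$

Since $w_a\le K$, we have $0\le Q\le Q_s$ in every state. Lemmas 2 and 3 give the following facts.

- No inner step increases $W$.
- After a regular step, $W$ is at most $\max\{W_{\rm old}-1,0\}$.
- A coarsening phase increases $W$ by at most $\max\{\mu_d,\mu_m\}$.

Hence every inner step decreases $Q$ by at least $1$, unless it is regular and starts with $W<1$. Call such a step *idle*. It ends with $W=0$.

If $b=0$, a state with $W=0$ has $A^>=\emptyset$ and $\eta_d\le\kappa\sigma\le s$. It is $s$-resolved, so none of the first $T$ steps is idle.

If $b\ge1$, each inner loop contains at most one idle step among the first $T$. Indeed, a second one would be a regular step that starts from an NLP solution with $W=0$. By the last statements of Lemmas 2 and 3, that solution would be $s$-resolved.

Let $k$ coarsening phases precede step $T$. Then $k\mu\le T$, and in both cases at most $kb+1$ of the $T$ steps are idle. Summing the changes of $Q$ yields

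$$
0\le Q_s+k\big(\max\{\mu_d,\mu_m\}+2b\big)-(T-kb-1).
$$

Thus $T\le Q_s+1+k\mu_*\le Q_s+1+T\mu_*/\mu$, which is the claim. ∎

For fixed $\Theta_d,\Theta_m,\tau,\kappa$ and $\mu\ge2\mu_*$, the bound reads

$$
T_s=O\big(N+(b+1)\log(2+NK/s)\big).
$$

We record the two extreme cases.

**Corollary 1 (Arbitrary solutions).** *Every run with a margin terminates if $\mu^k>3N+\max\{2N,3/\Theta_d\}$ for all large $k$. In particular, this holds for all marking parameters if $\mu^k\to\infty$.*

*Proof.* Take $b=N$ and $\kappa=1$. Then $\mu_m\le2N$ and $\mu_d\le4\ln2/\Theta_d\le3/\Theta_d$. Since $Q\le Q_s$ in every state, the proof of Theorem 1 can be started at any outer iteration. ∎

Call a run *frozen* if $n_a\eta_{d,a}$ and $\eta_{m,a}(l)$ are the same in all states. This is the idealization used in the proof in [12]. That proof also uses $A^>\ne\emptyset$ in every inner step, which makes the margin condition void.

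**Corollary 2 (Frozen runs).** *A frozen run with a margin and with $\mu^k=\mu$ terminates if*

$$
(1-\Theta_d/2)^\mu(1+\Phi_d)<1\qquad\text{and}\qquad\mu>\min\{\tau\Phi_mN,\ \mu_m\},
$$

*where $\mu_m$ is taken with $\kappa=1$. Both conditions follow from (1).*

*Proof.* All pipes are 1-steady, and the first condition says $\mu>\mu_d$. If $\mu>\mu_m$, Theorem 1 applies.

Let $\mu>\tau\Phi_mN$ instead, and suppose that the run is infinite. By (8), (9), and the first condition, $\eta_d\to0$. The margin then forces $A^>\neq\emptyset$ at the end of every sufficiently late inner loop, and hence throughout that loop. We now balance the model error as in [12]. Each of these inner steps lowers $\eta_m$ by more than $\varepsilon$, while a coarsening phase raises it by at most $\tau\Phi_mN\varepsilon$. This contradicts $\eta_m\ge0$.

The last claim follows from $(1-\Theta_d/2)^\mu(1+\Phi_d)\le e^{\Phi_d-\mu\Theta_d/2}$ and $\Theta_m\le1$. ∎

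### 4.3. Remarks

The computations in [12] use $\Theta_d=\Theta_m=0.7$, $\Phi_d=\Phi_m=0.3$, and $\tau=1.1$. For their larger network, with $N=141$, condition (1) requires $\mu\ge67$, whereas Corollary 2 requires $\mu\ge18$. For $N=10^4$, the two values are $4715$ and $31$.

The proof of Theorem 1 uses only the inequalities (8) and the first inequality in (9). The marking fractions may therefore vary with $k$, provided that $\Theta_d,\Theta_m$ are lower bounds and $\Phi_d$ is an upper bound for them. No condition on $\Phi_m$ is needed.

A margin can also be enforced. Replace $\varepsilon$ by $(1-\delta)\varepsilon$, $0<\delta<1$, in Sect. 4.1 and Definition 2, and keep the stopping test. Then Theorem 1 holds with the same proof, and every run has margin $\delta N\varepsilon$.

## 5. The Averaging Algorithm

In this section we replace the marking rules in order to remove the safeguard and to control the size of the NLPs. The grids are fitted to a weighted average of the error constants seen so far.

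### 5.1. The Adaptation Rule

Fix $\delta\in(0,\frac14]$ and let $\bar\eta=(1-2\delta)N\varepsilon$. For a vector $c\in\mathbb R^N_{\ge0}$ define

$$
x_a(c)=\frac{\sqrt{c_a}}{\bar\eta}\sum_{a'}\sqrt{c_{a'}},\qquad F(c)=\sum_ax_a(c)=\frac1{\bar\eta}\Big(\sum_a\sqrt{c_a}\Big)^2. \tag{12}
$$

This is Neyman's allocation [13]. By the Cauchy–Schwarz inequality, every positive vector $n$ satisfies

$$
F(c)\le\frac{|n|}{\bar\eta}\sum_a\frac{c_a}{n_a}. \tag{13}
$$

For a set $Y$ of NLP solutions, identified with their pipe data, we compare with

$$
\mathrm{OPT}(Y)=\min\Big\{|n|:\ n\text{ admissible},\ \sum_a\eta_{d,a}(z_a,n_a)\le N\varepsilon\ \text{ for all }z\in Y\Big\}.
$$

This is the smallest size at which all these operating points pass the test of Definition 1, even if the reference model is used on every pipe.

### 5.2. The Algorithm

> **Algorithm 2 (Adaptive control by averaging).**
> Set $\ell_a=3$ and $n_a=n_0$ for all pipes, and set $\bar c=0$. Repeat:
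>
> 1. Solve the NLP and evaluate the estimators. Stop if the solution is $\varepsilon$-feasible.
> 2. Replace $\ell_a$ by $\ell_a-1$ for every pipe with $\eta_{m,a}>\delta\varepsilon$.
> 3. If $\eta_d>(1-\delta)N\varepsilon$, perform a *grid update*. Set $\hat c_a=n_a\eta_{d,a}$ and replace $\bar c$ by a maximizer of $F$ on the segment $[\bar c,\hat c]$. Then let $n_a$ be the smallest admissible number with $n_a\ge x_a(\bar c)+\delta F(\bar c)/N$.

The line search is a one-dimensional concave maximization. A grid update may coarsen many pipes at once. The next lemma shows that it nevertheless makes progress.

**Lemma 4.** *A grid update increases $F(\bar c)$ by at least*

$$
\frac{\delta^2\eta_d}{\max_a(\eta_{d,a}/n_a)}\ \ge\ \delta^2\min_an_a, \tag{14}
$$

*where all quantities are taken before the update.*

*Proof.* Write $F=F(\bar c)$, $x_a=x_a(\bar c)$, and $\Lambda=F/\bar\eta$. Then $x_a^2=\Lambda\bar c_a$ and $x_a\le n_a$. For $t>0$, the point $c(t)=(\Lambda\bar c+t\hat c)/(\Lambda+t)$ lies on the segment. With $X=\sum_a(x_a^2+t\hat c_a)^{1/2}$, we have

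$$
F(c(t))=\frac{X^2}{F+t\bar\eta}\ge2X-F-t\bar\eta
=F-t\bar\eta+2\sum_a\Big(\sqrt{x_a^2+t\hat c_a}-x_a\Big).
$$

Each term of the last sum is nonincreasing in $x_a$, so we may replace $x_a$ by $n_a$. Using $\sqrt{1+v}\ge1+v/2-v^2/8$ for $v\ge0$, we obtain

$$
F(c(t))-F\ge t(\eta_d-\bar\eta)-\frac{t^2}4G,\qquad G=\sum_a\frac{\eta_{d,a}^2}{n_a}.
$$

The update condition gives $\bar\eta\le(1-\delta)\eta_d$. The choice $t=2(\eta_d-\bar\eta)/G$ thus yields an increase of at least $\delta^2\eta_d^2/G$. Finally, $G\le\eta_d\max_a(\eta_{d,a}/n_a)\le\eta_d^2/\min_an_a$. ∎

**Theorem 2 (Unconditional termination and near-optimal size).** *Algorithm 2 terminates with an $\varepsilon$-feasible solution, whichever NLP solutions the solver returns. Moreover, the following statements hold.*

*(a) The number of NLPs is at most $1+2N+4N\delta^{-3}\ln\big(1+2K/(n_0\varepsilon)\big)$.*

*(b) Suppose that, over the NLP solutions of the run, all pipes satisfy (S1), and (S2) with $\delta\varepsilon$ in place of $\varepsilon$. Then the number of NLPs is at most $4+2\delta^{-2}\kappa\ln\kappa$.*

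*(c) Every NLP satisfies, with $Y$ the set of solutions returned before it,*

$$
|n|\le\frac{(1+\delta)^2}{1-2\delta}\Big(\mathrm{OPT}(Y)+\frac{2NK}{\delta n_0\varepsilon}\Big)+Nn_0. \tag{15}
$$

*Proof.* An iteration that neither stops nor updates the grids has $\eta_m>\delta N\varepsilon$, so it switches a pipe. There are at most $2N$ such iterations. Note also that $\bar c$ is always a convex combination of $0$ and the vectors $\hat c$ computed so far.

(a) By (6), $\bar c_a\le K$, and hence $F(\bar c)\le2NK/\varepsilon$. At all times,

$$
\min_an_a\ge\max\Big\{n_0,\frac{\delta F(\bar c)}N\Big\}\ge\frac{\delta}{2N}\big(F(\bar c)+Nn_0\big).
$$

By Lemma 4, each grid update multiplies $F(\bar c)+Nn_0$ by at least $1+\delta^3/(2N)$. This quantity starts at $Nn_0$. Since $\ln(1+v)\ge v/2$ on $[0,1]$, there are at most $4N\delta^{-3}\ln(1+2K/(n_0\varepsilon))$ updates. This proves (a) and termination.

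(b) By (S2), a pipe that is not switched in some iteration is never switched later. Hence switches occur only in the first two iterations.

The first grid update sets $\bar c=\hat c$, because $F$ is positively homogeneous and $F(\hat c)>0$. From then on, $w\le\bar c\le\kappa w$ componentwise, so $F(w)\le F(\bar c)\le\kappa F(w)$. At every later update, in the notation of Lemma 4,

$$
\frac{\eta_{d,a}}{n_a}=\frac{\hat c_a}{n_a^2}\le\frac{\kappa\bar c_a}{n_a^2}\le\frac\kappa\Lambda.
$$

By (14), the increase is at least $\delta^2\eta_d\Lambda/\kappa\ge\delta^2F(\bar c)/\kappa$. Thus there are at most $2\delta^{-2}\kappa\ln\kappa$ later updates. Adding the first update, two switching iterations, and the final NLP gives (b).

(c) Let $n^*$ attain $\mathrm{OPT}(Y)$ and put $n_a'=n_a^*+2K/(\delta n_0\varepsilon)$. If $\hat c$ was computed from $z\in Y$, then two applications of (6) give

$$
\hat c_a\le n_a^*\,\eta_{d,a}(z_a,n_a^*)+2K/n_0.
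$$

Hence $\sum_a\hat c_a/n_a'\le(1+\delta)N\varepsilon$. This linear inequality also holds for $\bar c$, and (13) yields $F(\bar c)\le\frac{1+\delta}{1-2\delta}|n'|$. Rounding up to an admissible number adds at most $n_0$ per pipe, so $|n|\le(1+\delta)F(\bar c)+Nn_0$. ∎

### 5.3. Remarks

Fix the network, $\delta$, and the unit of pressure. Choose $n_0=4\lceil\varepsilon^{-2/3}\rceil$ and let $\varepsilon\to0$. Since $\mathrm{OPT}(Y)\ge Nn_0$ and $n_0^2\varepsilon\to\infty$, inequality (15) gives $|n|\le5\,\mathrm{OPT}(Y)$ for small $\varepsilon$.

Suppose in addition that $Y$ contains a solution with $c_a(z_a)\ge c_0$ on some pipe, where $c_0>0$ is independent of $\varepsilon$. Then (6) gives $\mathrm{OPT}(Y)\ge c_0/(2N\varepsilon)$ for small $\varepsilon$, and therefore

$$
|n|\le\Big(\frac{(1+\delta)^2}{1-2\delta}+O(\varepsilon^{1/3})\Big)\mathrm{OPT}(Y).
$$

The guarantee also extends to the true error. By (7), the output of either algorithm deviates from the exact reference model by at most $\varepsilon+K/n_0^2$ on average over the pipes. For the above $n_0$, this is $\varepsilon(1+O(\varepsilon^{1/3}))$.

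## 6. Sharpness Results

In this section we show that the margin and the three terms in $\mu_*$ are needed, and that the order in Theorem 2(a) is optimal. All examples use the models (2) with a constant friction factor and the estimators (4). In Examples 1–4, $\mu^k=\mu$.

We use two networks. In both, $N$ identical pipes are directed away from a central node with fixed pressure. The flow is subsonic, the pipes are short enough for Assumption 1, and the remaining pressure bounds are inactive.

- In the *star*, all pipes carry the same prescribed flow $q$. The pipe data are fixed, so the solver has no freedom. By (5), $\eta_{m,a}(l)\to e_l:=\max|u^1-u^l|$ as $n_a\to\infty$.
- In the *flower*, the pipes are horizontal and each is closed to a loop by a compressor with $\omega_a=0$. There are no supplies or demands. Every choice of flows $q_a\in[0,\bar q]$ is feasible and globally optimal. The error constant $c(q)$ of Lemma 1 is continuous with $c(0)=0<c(\bar q)$, and all estimators vanish on a pipe without flow.

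**Example 1 (The margin).** Take a star with one horizontal pipe and $q<0$. Then $f_1>f_3>0$ and $f_1'<f_3'<0$, and $E^l(x)=\frac x2(f_l'f_l)(p(0))+O(x^2)$. On a short pipe of length $L$, the function $d=u^1-u^3$ is therefore strictly increasing, and $E^1<E^3<0$ on $(0,L]$. Put $\varepsilon=d(L)$. By (5),

$$
p^1(x;2h)-p^3(x;h)=d(x)+h(2E^1-E^3)(x)+O(h^2).
$$

For small $h$, this lies in $(0,\varepsilon)$ on $[L/2,L]$, and its modulus is at most $d(L/2)+O(h)<\varepsilon$ on $[0,L/2]$. Hence $\eta_{m,a}(3)<\varepsilon$. On the other hand, evaluating both estimators at $x=L$ gives

$$
\eta_{d,a}+\eta_{m,a}(3)\ge\varepsilon-hE^3(L)+O(h^2)>\varepsilon.
$$

For large $n_0$, a run that starts on level 3 thus never switches and never stops, whatever the parameters are. Since $\eta_{d,a}/\eta_{m,a}=O(1/n_0)$ throughout, this is also a counterexample to Theorem 1 of [12] as stated.

**Example 2 (The term $\mu_d$).** Let $(1-\Theta_d/2)^\mu(1+\Phi_d)>1$. Take a star of horizontal pipes with $q>0$ and start with $\ell_a=1$ and $n_a=n_0$. Build $\mathcal R$ greedily from the largest estimators and $\mathcal C$ from the smallest.

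For large $n_0$, condition (S1) holds with a common $w>0$ and with $\kappa<2$ as close to $1$ as we wish. Coarser grids then have larger estimators, and by induction any two grids differ by at most a factor 2. Each pipe thus contributes at most $2\Psi/N$ to $\Psi=\sum_aw/n_a$. Consequently, an inner step multiplies $\Psi$ by at least $\max\{\frac12,\,1-\kappa\Theta_d/2-1/N\}$.

If $\Psi<\Psi_0:=Nw/(2n_0)$, every grid may be coarsened, and a coarsening phase multiplies $\Psi$ by at least $1+\Phi_d/\kappa-2/N$. For large $n_0$ and $N$, the product of these factors over an outer iteration exceeds $1$. By induction, every inner loop starts with $\Psi\ge\Psi_0$, so $\eta_d\ge2^{-\mu}\Psi_0$ at all times.

For small $\varepsilon$, the run does not stop. Moreover, $\eta_{m,a}(2)=\eta_{m,a}(3)>\tau\varepsilon$, so all pipes are steady and stay on level 1, and the run has a margin. Thus the first condition of Corollary 2 gives the exact threshold as $\kappa\to1$, apart from the case of equality.

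**Example 3 (The term $\mu_m$).** Let $\tau>1$, $\Theta_m<1$, and $\Phi_m>0$. Put $r=(1-\Theta_m)/2$ and $\tau'=\min\{\tau,2\}$, and suppose that

$$
\mu\le\frac{\ln(\Phi_mN/4)}{\ln(1/r)}.
$$

Take a star with $q>0$ and nonnegative slope, so that $e_2>0$. The ratio $e_3/e_2$ equals $1$ for slope zero and tends to infinity as $q\to0$ at a fixed positive slope. By continuity, we can arrange $2<e_3/e_2<1+\tau'$. Choose $\varepsilon$ slightly larger than $e_2$ and then $n_0$ large. On all admissible grids, with uniform gaps,

$$
(1-1/N)\varepsilon<\eta_{m,a}(2)<\varepsilon<\Delta_{a,2}<\tau'\varepsilon.
$$

All pipes are then 2-steady, and every run has a margin.

Start all pipes on level 3. They move only between levels 3 and 2. Let $m$ be the number of pipes on level 3. If $m\ge1$, then $\eta_m>N\varepsilon$.

By the minimality of $\mathcal U$, an inner step leaves $m'$ such pipes with $2(m'+1)>(1-\Theta_m)m$. Hence $m'+2>r(m+2)$. By the maximality of $\mathcal D$, a coarsening phase switches down either all pipes on level 2 or a number $j$ of them with $2(j+1)>\Phi_m(N-m)$.

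Every inner loop therefore starts with $m+2>\Phi_mN/2$ and keeps $m+2>r^\mu\Phi_mN/2\ge2$. The run does not stop, so a safeguard of order $\log N$ is necessary.

**Example 4 (The term $b$).** Take a flower with $N\ge\mu+1$ pipes, numbered modulo $N$, and start with $n_a=n_0$ for a large $n_0$. The solver sends the flow $\bar q$ through one pipe and no flow through the others. It uses pipe 1 in the initial NLP. In outer iteration $k$, it uses pipe $k$ in the first $\mu-1$ inner steps and pipe $k+1$ in the last one.

Outer iteration $k$ then refines only pipe $k$, and does so $\mu$ times. In the next $N-1\ge\mu$ coarsening phases, this pipe has estimator zero. By the maximality of $\mathcal C$, it returns to the grid $n_0$. Hence $n_a\le2^\mu n_0$ at all times, and the run does not stop for small $\varepsilon$, although it has margin $\varepsilon$. Thus $\mu\ge b$ is necessary for $b=N$, whatever the marking parameters are.

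**Example 5 (The number of NLPs).** Let $R\ge1$ be an integer and take a flower with $N\ge16R$ and $n_0=4\lceil\varepsilon^{-2/3}\rceil$. Consider any method that solves NLPs until a solution is $\varepsilon$-feasible and that always keeps $|n|\le R\cdot\mathrm{OPT}(Y)$, with $Y$ as in Theorem 2(c).

Put $\nu_j=(16R)^jn_0$ and $m=\lfloor N/(16R)\rfloor$. Let $J$ be the largest integer with $N\varepsilon\nu_J/2\le c(\bar q)$. For $1\le j\le J$, choose $q_j$ with $c(q_j)=N\varepsilon\nu_j/2$. For small $\varepsilon$ we have $K/n_0\le N\varepsilon n_0/4$. By (6), a pipe with flow $q_j$ then satisfies

$$
N\varepsilon\nu_j/4\le n_a\eta_{d,a}\le N\varepsilon\nu_j .
$$

The solver works in stages $j=1,\dots,J$ of $m$ NLPs each. In stage $j$, it sends $q_j$ through a pipe with the coarsest grid and no flow through the others.

During stage $j$, all earlier solutions pass the test on the grid with $\nu_j$ intervals on the pipes used in this stage and $\nu_{j-1}$ intervals elsewhere. Hence

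$$
\mathrm{OPT}(Y)\le m\nu_j+N\nu_{j-1}\le\frac{N\nu_j}{8R}.
$$

The coarsest grid of the method thus has at most $\nu_j/8$ intervals, and the returned solution has $\eta_d\ge2N\varepsilon$. The method therefore needs more than

$$
mJ=(1+o(1))\Big\lfloor\frac N{16R}\Big\rfloor\frac{\ln(1/\varepsilon)}{3\ln(16R)}
$$

NLPs as $\varepsilon\to0$. This matches Theorem 2(a) up to a factor that depends only on $R$ and $\delta$.

The flower also shows why $Y$ cannot be reduced to the final solution. If the solver always sends $\bar q$ through a coarsest pipe, no method can stop before every pipe has about $c(\bar q)/(N\varepsilon)$ intervals. The final solution alone needs this resolution on one pipe only.

## 7. Conclusion

We have analyzed adaptive model and grid control for stationary gas networks without a relation between the two error types and without assuming that successive NLP solutions are close. For the algorithm of [12], a safeguard of order $\log N+b$ guarantees termination outside one degenerate case, and neither term can be dropped. Averaging the observed error constants removes both the safeguard and the degenerate case. It gives grids of nearly minimal size with a worst-case number of NLPs of optimal order.

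The optimality statement concerns the grids. We do not claim that the model levels are the cheapest possible, and we have not tested Algorithm 2 numerically. A joint cost bound for levels and grids and the extension to instationary models remain open.
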